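\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Real}{\mathbb R}
\newcommand{\T}{\top}
\newcommand{\ii}{\mathrm i}
\newcommand{\Ex}{\mathbf E}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\PCA}{\hat{\mathcal U}}
\newcommand{\ARG}{\hat{\mathcal U}^{ARG}}
\newcommand{\CRG}{\hat{\mathcal U}^{CRG}}
\newcommand{\Dl}{\Delta_{\mathrm{lin}}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Kr}{Kr}

\title{Cross-Fitted Reference Directions and Optimal Principal Angles in High Dimensions}
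\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of an $m$-dimensional principal component (PC) subspace when the dimension grows and the sample size $n$ is fixed. Yoon and Jung proved that their Adaptive Reference-Guided (ARG) estimator, a James--Stein estimator, reduces every principal angle of the sample PC subspace when the reference directions have an alignment matrix of rank $m$. We show that any nonzero alignment suffices, and we construct, for $n\ge 2m+3$, an estimator that improves on ARG itself. It generates nonlinear reference directions from one part of the sample and calibrates them on the rest. With only second moments and no mixing condition, it is asymptotically at least as accurate, in every principal angle, as every subspace of the span of the centered data and the references. It is strictly more accurate in every angle, even without references, for light-tailed models whose loadings are not elliptically distributed. For homogeneous noise of unknown law, a second version attains the smallest angles available to any location-invariant estimator. In that model ARG is optimal when the noise and the unexplained part of the loadings are Gaussian and the noise levels are equal. Outside the Gaussian case it is suboptimal in all $m$ angles.
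\end{abstract}

\section{Introduction}

In high-dimension, low-sample size (HDLSS) asymptotics the number of variables $p$ diverges while the sample size $n$ stays fixed. If the covariance matrix has $m$ eigenvalues of order $p$ and the others are bounded, the sample principal component (PC) subspace keeps nonzero limiting angles to its target \citep{Jung2012}. \citet{Yoon2024} reduce these angles with the help of $r$ prescribed reference directions. Their main result (Theorem~7 there) concerns the Adaptive Reference-Guided (ARG) estimator and the $m\times r$ matrix $A$ of limiting inner products between the PC directions and the references. Under fourth-moment and $\rho$-mixing conditions, all $m$ angles decrease strictly when $A$ has full rank, which in their proof means rank $m$. For other nonzero $A$ the angles do not increase, and for $A=0$ nothing is gained.

ARG is asymptotically the best subspace of the span of the leading sample PC directions and the references. This leaves two questions. Can an estimator leave that span and improve on ARG, without a distributional model to protect it from doing harm? And how small can the angles be made?

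We answer the first question with the \emph{Cross-fitted Reference-Guided (CRG) estimator}. A vector computed from some of the observations is independent of the noise in the others. The others can therefore measure its alignment with the true subspace, just as they would for a prescribed reference. We use a continuum of such vectors, which depend nonlinearly on the data, and combine them in one ridge equation. For $n\ge 2m+3$ our main result, Theorem~\ref{thm:main}, gives the following.
\begin{enumerate}[label=(\roman*)]
\item No angle of CRG asymptotically exceeds that of ARG, or that of the oracle subspace in the span of the centered data and the references. This needs neither mixing nor fourth moments, allows $r=o(p)$, and covers multivariate $t$ data.
\item All angles are strictly smaller than those of the sample PC subspace as soon as $A\neq0$. Under the assumptions of \citet{Yoon2024} this also holds for ARG, for every $n\ge m+2$.
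\item When the rows of the model have a limiting distribution, all angles of CRG are strictly smaller than those of ARG, even if $A=0$, under either of two conditions. The first is that the limit is light-tailed with non-elliptical loadings. The second is that the noise is homogeneous and the limit is not Gaussian.
\end{enumerate}
Theorem~\ref{thm:opt} answers the second question for homogeneous noise. It identifies the smallest attainable angles and attains all of them at once, without knowledge of the law of the noise or of the loadings.

Shrinkage of sample eigenvectors toward references was developed by \citet{Shkolnik2022}, \citet{Gurdogan2022}, \citet{Gurdogan2024} and \citet{Shkolnik2025}, among others. The most recent estimator in this line, by \citet{Seong2026}, improves on ARG when $n$ is proportional to $p$, but is asymptotically equivalent to it in the HDLSS regime. It also lies in the span of the data and the references, so our comparisons apply to it.

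The idea of exploiting the distribution of the loadings is that of empirical Bayes PCA \citep{Wang2021,Zhong2022}. The theory of \citet{Zhong2022} assumes independent Gaussian noise and $n$ proportional to $p$. Nonlinear functions of covariates are used in projected PCA \citep{Fan2016}. Denoising by regression on held-out replicates appears in \citet{Lehtinen2018} and \citet{Ignatiadis2023}, and sample splitting in HDLSS PCA in \citet{Yata2010}. Our proofs also borrow from factor identification \citep{Anderson1956}, from deconvolution with repeated measurements \citep{Kotlarski1967,Bonhomme2010}, and from characterizations of normality by linear regression \citep{Kagan1973}. Our contribution is to obtain dominance, strict improvement and optimality for every principal angle, with fixed $n$, unknown scores and an unknown noise law.

\section{Asymptotics of scores and linear estimators}

Fix $m\ge1$ and $n\ge m+2$. All limits are as $p\to\infty$. We observe
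\[
X_j=\mu+\sqrt p\,Uf_j+e_j\in\Real^p,\qquad j=1,\dots,n,
\]
where $\mu$ and the $p\times m$ matrix $U$ are nonrandom and $U^\T U=I_m$. The target is $\spn(U)$. Write $X=[X_1,\dots,X_n]$ and $E=[e_1,\dots,e_n]$, and let $F_p$ be the $n\times m$ matrix with rows $f_j^\T$. We use $P_\cT$ for the orthogonal projection onto $\cT$, and $\norm{\cdot}$ for the Euclidean or operator norm.

\begin{Assumption}\label{a:model}
The pairs $(f_j,e_j)$ are independent, $\mathbb Ee_j=0$, and $\norm{\Cov(e_j)}\le\kappa$ for a constant $\kappa$. Moreover $F_p\toP F$ and $\norm{e_j}^2/p\toP s_j^2$, where the $s_j>0$ may be random. Given $s=(s_1,\dots,s_n)$, the matrix $F$ has a Lebesgue density.
\end{Assumption}

\begin{Assumption}\label{a:ref}
The reference subspace $\cV$ is nonrandom and has dimension $r=o(p)$, possibly zero, and $U^\T P_\cV U\to H$. We put $Q=I_m-H$.
\end{Assumption}

These conditions follow from Assumptions 1--4 of \citet{Yoon2024}, where the leading standardized scores do not vary with $p$. Take $f_j=U^\T(X_j-\mu)/\sqrt p$. Then $F$ is their score matrix $W$, their mixing condition gives $s_1=\dots=s_n=\tau$, and $H=A(V^G)^{-1}A^\T$, with $V^G$ the limiting Gram matrix of the references. Assumption~\ref{a:model} also holds for spiked multivariate $t$ data with more than two degrees of freedom. There the $s_j$ are random and unequal, and mixing fails.

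For a subspace $\cT$ define
\[
\Delta(\cT)=U^\T(I_p-P_\cT)U,\qquad \sin^2\theta_k(\cT)=\ell_k(\Delta(\cT)),
\]
where $\ell_k$ is the $k$th smallest eigenvalue. If $\dim\cT=m$, the $\theta_k(\cT)\in[0,\pi/2]$ are the principal angles between $\cT$ and $\spn(U)$. A bound on $\Delta(\cT)$ in the Loewner order $\preceq$ bounds all of them.

For $I\subset\{1,\dots,n\}$ let $\cC_I$ be the space of vectors in $\Real^n$ that are supported on $I$ and sum to zero, and let $C_I$ project onto it. We drop the subscript for the full index set. Almost surely $F$ is in \emph{general position}: any $m+1$ of its rows are affinely independent. In particular $F^\T C_IF$ is invertible when $|I|\ge m+1$.

If a real or complex matrix $M$ is independent of $e_j$, then
\begin{equation}\label{eq:basic}
\mathbb E\big(\norm{Me_j}^2\mid M\big)\le\kappa\norm M_F^2 .
\end{equation}
Hence $U^\T e_j=O_P(1)$, $\norm{P_\cV e_j}=O_P(\sqrt r)$, and $e_j^\T e_l=O_P(\sqrt p)$ for $j\ne l$. With $D_p=\diag(\norm{e_j}^2/p)$ it follows that
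\begin{equation}\label{eq:gram}
\Gamma:=CX^\T XC/p=C(F_pF_p^\T+D_p)C+O_P(p^{-1/2}),\qquad \norm{XC}=O_P(\sqrt p).
\end{equation}

We first recover the scores, by the argument of \citet{Anderson1956}. Let $n\ge2m+3$. For each $j$ choose disjoint sets $I,I'$ of size $m+1$ that omit $j$, and indices $l\in I$, $l'\in I'$. Let $N,N'$ be basis matrices of $\cC_I,\cC_{I'}$. With $\delta_j$ the coordinate vectors, put $a=\delta_j-\delta_l$, $a'=\delta_j-\delta_{l'}$ and
\[
\hat d_j=a^\T\Gamma a'-a^\T\Gamma N'(N^\T\Gamma N')^{-1}N^\T\Gamma a'.
\]
The columns of $\hat F$ are the $m$ leading unit eigenvectors of $\Gamma-C\diag(\hat d_j)C$, multiplied by the square roots of their eigenvalues. This and later constructions are well defined with probability tending to one. Otherwise our estimators may be defined arbitrarily.

\begin{lem}\label{lem:scores}
Under Assumption~\ref{a:model} with $n\ge2m+3$, there is a random orthogonal matrix $O$ such that $\hat F=CF_pO+O_P(p^{-1/2})$. Also $C\hat F=\hat F$.
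\end{lem}

\begin{proof}
By disjointness of supports, $a^\T D_pN'$, $N^\T D_pN'$ and $N^\T D_pa'$ vanish, and $a^\T D_pa'=(D_p)_{jj}$. The square matrices $F_p^\T N$ and $F_p^\T N'$ have invertible limits. On inserting \eqref{eq:gram} into $\hat d_j$, the terms containing $F_p$ cancel, so $\hat d_j=(D_p)_{jj}+O_P(p^{-1/2})$. By Weyl's inequality, $\hat F\hat F^\T=CF_pF_p^\T C+O_P(p^{-1/2})$. Since $CF$ has rank $m$, this gives $\hat F=CF_pM+O_P(p^{-1/2})$ with $MM^\T=I_m+O_P(p^{-1/2})$. Take $O$ to be the polar factor of $M$. Finally, eigenvectors of $\Gamma-C\diag(\hat d_j)C$ with nonzero eigenvalue lie in $\cC$.
\end{proof}

Our estimators do not change when $\hat F$ is replaced by $\hat FO^\T$, so we take $O=I_m$ in all proofs.

Next we compute the benchmark. Let $\PCA$ be the leading $m$-dimensional eigenspace of $XCX^\T/n$, let $S_m$ be the corresponding rank-$m$ part of that matrix, and let $\tilde\lambda$ be the mean of its next $n-m-1$ eigenvalues. The ARG estimator is
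\[
\ARG=(S_m-\tilde\lambda I_p)(I_p-P_\cV)\,\PCA .
\]
Both $\PCA$ and $\ARG$ lie in $\cL=\spn(XC)+\cV$. Set
\[
D=\diag(s_j^2),\qquad \Psi=(CDC)^+=D^{-1}-\frac{D^{-1}1_n1_n^\T D^{-1}}{1_n^\T D^{-1}1_n},\qquad \Omega=F^\T\Psi F\succ0,
\]
and note that $\Psi DC=C$. When all $s_j$ equal $\tau$, $\Omega=F^\T CF/\tau^2$ is the matrix $\Omega$ of \citet{Yoon2024} divided by $\tau^2$.

\begin{lem}\label{lem:lin}
Under Assumptions~\ref{a:model}--\ref{a:ref}, let $\Dl=Q(I_m+\Omega Q)^{-1}$.
\begin{enumerate}[label=(\roman*)]
\item $\Delta(\cL)\toP\Dl$ and $\Delta(\spn(XC))\toP(I_m+\Omega)^{-1}\succeq\Dl$.
\item If $s_1=\dots=s_n$, then $\Delta(\ARG)\toP\Dl$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $Z=(I_p-P_\cV)XC/\sqrt p$, so that
\begin{equation}\label{eq:PL}
P_\cL U=P_\cV U+Z(Z^\T Z)^+Z^\T U .
\end{equation}
By \eqref{eq:basic}, $Z^\T U\toP CFQ$ and $Z^\T Z\toP C(FQF^\T+D)C$, which is invertible on $\cC$. The Woodbury identity gives $F^\T\{C(FQF^\T+D)C\}^+F=(I_m+\Omega Q)^{-1}\Omega$. Thus $\Delta(\cL)\toP Q-Q(I_m+\Omega Q)^{-1}\Omega Q=\Dl$. The second limit is the case $r=0$, and the inequality follows from $\spn(XC)\subset\cL$.

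(ii) Let $\tau$ be the common value, and let $\Pi$ project onto the $m$ leading eigenvectors of $\Gamma$. By \eqref{eq:gram}, $\Pi\toP P_{\spn(CF)}$ and $n\tilde\lambda/p\toP\tau^2$. With probability tending to one, $\PCA$ is spanned by
\[
Z_0=XC\Pi F(F^\T CF)^{-1}/\sqrt p=U+ECF(F^\T CF)^{-1}/\sqrt p+o_P(1).
\]
Since $nS_m=XC\Pi CX^\T$, we have $n(S_m-\tilde\lambda I_p)/(p\tau^2)=Z_0\Omega Z_0^\T-I_p+o_P(1)$. For $Z_1=(I_p-P_\cV)Z_0$ we have $Z_0=P_\cV U+Z_1+o_P(1)$, $Z_1^\T U\toP Q$ and $Z_0^\T Z_1=Z_1^\T Z_1\toP Q+\Omega^{-1}$. So $\ARG$ is spanned by
\[
(Z_0\Omega Z_0^\T-I_p)Z_1+o_P(1)=P_\cV U(I_m+\Omega Q)+Z_1\Omega Q+o_P(1),
\]
and hence by a matrix $G=P_\cV U+Z_1(Q+\Omega^{-1})^{-1}Q+o_P(1)$. Both $U^\T G$ and $G^\T G$ converge to $H+Q(Q+\Omega^{-1})^{-1}Q=I_m-\Dl$, which is positive definite by (i). Therefore $U^\T G(G^\T G)^{-1}G^\T U\toP I_m-\Dl$.
\end{proof}

Lemma~\ref{lem:lin} gives the limiting angles of ARG explicitly. For $m=r=1$ it reduces to Theorem~5 of \citet{Yoon2024}. A counterpart of $I_m-\Dl$ for proportional growth appears in \citet[Section~3.4]{Seong2026}.

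To measure gains beyond $\Dl$ we need a description of a typical coordinate. Fix a nonrandom orthonormal basis matrix $V$ of $\cV$. Let $b_i^\T$, $w_i^\T$ and $x_i^\T$ be the $i$th rows of $\sqrt p\,U$, $\sqrt p\,V$ and $X$, and put $\zeta_{ij}=E_{ij}/s_j$. We call the $b_i$ the loadings.

\begin{Assumption}\label{a:rows}
The number $r$ is fixed. The empirical law of $(b_i,w_i,\zeta_{i1},\dots,\zeta_{in})$, $i\le p$, converges weakly in probability to a nonrandom law. A vector $(b,w,\zeta)$ with this law satisfies $\Ex bb^\T=I_m$, $\Ex ww^\T=I_r$ and $\Ex\zeta_j^2=1$.
\end{Assumption}

Here $\Ex$ integrates over $(b,w,\zeta)$ with $(F,s)$ held fixed. The empirical second moments converge as well. Passing to almost surely convergent subsequences, we see that row averages of continuous functions of at most quadratic growth converge in probability to their expectations. Define
\[
\epsilon=D^{1/2}\zeta,\qquad x=Fb+\epsilon,\qquad \xi=b-(\Ex bw^\T)w .
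\]
Then $(b,w,Cx)$ is the limit of the rows $(b_i,w_i,Cx_i)$. The vector $\xi$ is the part of the loadings that the references do not explain linearly, and $\Ex\xi\xi^\T=Q$. By \eqref{eq:basic}, $\Ex\epsilon\epsilon^\T=D$ and $\epsilon$ is orthogonal to $b$ and $w$. Moreover, almost surely,
\begin{equation}\label{eq:orth}
\Ex\big[\epsilon_j\exp\{\ii(y^\T\xi+t^\T\epsilon+u^\T w)\}\big]=0\quad\text{whenever }t_j=0 .
\end{equation}
To see this for rational $(y,t,u)$, apply \eqref{eq:basic} to the corresponding vector of exponentials, which is independent of $e_j$. Continuity gives the other arguments.

\section{The Cross-fitted Reference-Guided estimator}

\subsection{Cross-fitted reference directions}

Let $n\ge2m+3$, and fix an index set $J$ with $|J|\ge m+2$ and $|J^c|\ge m+1$. For $\omega=(t,u)\in\cC\times\Real^r$ define the complex unit vector
\[
g_\omega=p^{-1/2}\big(\exp\{\ii(t^\T x_i+u^\T w_i)\}\big)_{i\le p}.
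\]
The map $\omega\mapsto g_\omega$ has Lipschitz constant at most $1+\norm{XC}/\sqrt p=O_P(1)$. For $t\in\cC_J$, the vector $g_\omega$ involves only the observations in $J$. These are the \emph{cross-fitted reference directions}. Averaging over the standard Gaussian measure $\gamma_J$ on $\cC_J\times\Real^r$ gives a real positive semidefinite matrix of trace one,
\[
K_J=\int g_\omega g_\omega^*\,d\gamma_J(\omega),\qquad
(K_J)_{il}=\frac1p\exp\Big\{-\frac{\norm{C_J(x_i-x_l)}^2+\norm{w_i-w_l}^2}2\Big\}.
\]
Put $\Lambda_I(F)=C_IF(F^\T C_IF)^{-1}$, and let $\tilde U=X\Lambda_{J^c}(\hat F)/\sqrt p$ be the least squares estimate of $U$ from the held-out observations. Set
\[
K=\frac{XCX^\T}p+P_\cV+K_J,\qquad Y=\frac{X\hat F}{\sqrt p}+(P_\cV+K_J)\tilde U,\qquad \eta=\Big(\frac{r+1}p\Big)^{1/4}.
\]
The CRG estimator is
\[
\CRG:=\spn\{(K+\eta I_p)^{-1}Y\}.
\]
Although $\tilde U$ is inconsistent for $U$, the matrix $Y$ is consistent for $KU$.

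\begin{thm}\label{thm:KU}
Under Assumptions~\ref{a:model}--\ref{a:ref}, $\norm{Y-KU}=O_P(\eta^2)$.
\end{thm}

\begin{proof}
We have $CX^\T U/\sqrt p=CF_p+O_P(p^{-1/2})=\hat F+O_P(p^{-1/2})$. Multiplying by $XC/\sqrt p$ gives $XCX^\T U/p=X\hat F/\sqrt p+O_P(p^{-1/2})$. The matrix $\Lambda_{J^c}(F)$ is a smooth function of $CF$ near its limit, and its columns lie in $\cC_{J^c}$. By Lemma~\ref{lem:scores} and \eqref{eq:gram},
\begin{equation}\label{eq:Utilde}
\tilde U=U+p^{-1/2}\sum_{j\notin J}e_j\lambda_j^\T+O_P(p^{-1/2}),
\end{equation}
where $\lambda_j^\T=O_P(1)$ is the $j$th row of $\Lambda_{J^c}(F_p)$. The matrix $P_\cV+K_J$ is independent of $e_j$ for $j\notin J$. Its operator norm is at most $2$ and its Frobenius norm at most $\sqrt r+1$. By \eqref{eq:basic}, $(P_\cV+K_J)(\tilde U-U)=O_P(\eta^2)$.
\end{proof}

The next lemma converts an estimate of $KU$ into a bound on the angles. We state it for a general pair $(K,Y)$ because it is used again in Section~\ref{sec:opt}. Put $\norm g_\eta^2=\eta\,g^*(K+\eta I_p)^{-1}g\le\norm g^2$. Call a sequence of random vectors \emph{absorbed} if $\norm g=O_P(1)$ and $\norm g_\eta\toP0$. A fixed number of absorbed vectors, combined with $O_P(1)$ coefficients, gives an absorbed vector.

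\begin{lem}\label{lem:ridge}
Under Assumptions~\ref{a:model}--\ref{a:ref}, let $K\succeq XCX^\T/p+P_\cV$ be real, let $Y=KU+o_P(\eta)$, and let $\cT=\spn\{(K+\eta I_p)^{-1}Y\}$.
\begin{enumerate}[label=(\roman*)]
\item The vectors $XCa/\sqrt p$ and $P_\cV a'$ are absorbed if $\norm a,\norm{a'}=O_P(1)$. So are the columns of $P_\cL U$.
\item Suppose $K\succeq\int k_\omega k_\omega^*d\gamma(\omega)$, where $\gamma$ is standard Gaussian on a fixed Euclidean space, $\norm{k_\omega}\le1$, and $\omega\mapsto k_\omega$ has Lipschitz constant $O_P(1)$. Then the real and imaginary parts of $k_\omega$ are absorbed for each fixed $\omega$.
\item $\mathbb P(\dim\cT=m)\to1$. For every real $p\times m$ matrix $G$ with absorbed columns,
\[
\Delta(\cT)\preceq(U-G)^\T(U-G)+o_P(1).
\]
\end{enumerate}
\end{lem}

\begin{proof}
If $K\succeq MM^*$, then $M^*(K+\eta I_p)^{-1}M\preceq I$, so $\norm{Ma}_\eta^2\le\eta\norm a^2$. This proves the first claim of (i), and \eqref{eq:PL} gives the second.

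For (ii), let $\bar k$ be the $\gamma$-average of $k$ over the ball $\mathcal B$ of radius $\delta$ about $\omega$. Jensen's inequality gives $\gamma(\mathcal B)\bar k\bar k^*\preceq K$. Hence $\norm{k_\omega}_\eta\le\{\eta/\gamma(\mathcal B)\}^{1/2}+\delta\,O_P(1)$. Let $p\to\infty$ and then $\delta\to0$. Since $K$ is real, the real and imaginary parts are absorbed separately.

For (iii), put $T=K(K+\eta I_p)^{-1}$, so that $\norm g_\eta^2=g^*(I_p-T)g$. The inequality $\norm{Uc}_\eta\le\norm{(U-G)c}+\norm{Gc}_\eta$ yields
\begin{equation}\label{eq:T}
I_m-U^\T TU\preceq(U-G)^\T(U-G)+o_P(1).
\end{equation}
Taking $G=P_\cL U$ shows that $U^\T TU\succeq I_m-\Dl-o_P(1)$. So the smallest singular value of $TU$ is bounded away from zero in probability. As $(K+\eta I_p)^{-1}Y=TU+o_P(1)$, the dimension claim follows, and $P_\cT=P_{\spn(TU)}+o_P(1)$. Finally, $T^2\preceq T$ gives
\[
U^\T P_{\spn(TU)}U=U^\T TU(U^\T T^2U)^{-1}U^\T TU\succeq U^\T TU .
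\]
Combine this with \eqref{eq:T}.
\end{proof}

Under Assumption~\ref{a:rows}, let $\cH_0\subset L^2(\Ex)$ be spanned by the coordinates of $Cx$ and $w$. Let $\cH_J$ be the sum of $\cH_0$ and the space of square-integrable functions of $(C_Jx,w)$. Put
\[
\Delta_J=\Ex(b-P_{\cH_J}b)(b-P_{\cH_J}b)^\T .
\]
The same matrix formed with $\cH_0$ is $\Dl$, by the computation in Lemma~\ref{lem:lin}(i). Hence $\Delta_J\preceq\Dl$.

\begin{thm}\label{thm:bound}
Under Assumptions~\ref{a:model}--\ref{a:ref}, $\Delta(\CRG)\preceq\Dl+o_P(1)$. If Assumption~\ref{a:rows} also holds, then $\Delta(\CRG)\preceq\Delta_J+o_P(1)$.
\end{thm}

\begin{proof}
Theorem~\ref{thm:KU} allows us to apply Lemma~\ref{lem:ridge}, and $G=P_\cL U$ gives the first bound.

For the second, fix a dense sequence $\omega_l=(t_l,u_l)$ in $\cC_J\times\Real^r$. Let $h_L(Cx,w)$ be the projection of $b$ onto the span of $\cH_0$ and the sines and cosines of $t_l^\T x+u_l^\T w$, $l\le L$. Its coefficients can be chosen as finite measurable functions of $(F,s)$. The matrix $G$ with rows $p^{-1/2}h_L(Cx_i,w_i)^\T$ has absorbed columns by Lemma~\ref{lem:ridge}(i)--(ii). Convergence of row averages gives
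\[
(U-G)^\T(U-G)\toP\Ex(b-h_L)(b-h_L)^\T .
\]
By uniqueness of Fourier transforms, the sines and cosines span a dense set of square-integrable functions of $(C_Jx,w)$. So the right side tends to $\Delta_J$ almost surely as $L\to\infty$. Apply Lemma~\ref{lem:ridge}(iii) for each $L$.
\end{proof}

\subsection{The single-spike case}

A simple example shows the size of the gain. Let $m=1$, $r=0$ and $s_j=\tau$. Let the noise entries be independent normal variables, and let the loadings be $\pm1$ in equal proportions. ARG then equals the sample PC direction, and its squared sine tends to $1/(1+\Omega)$.

Put $\Omega_J=F^\T C_JF/\tau^2$. One linear function of $C_Jx$ has the form $z=\sqrt{\Omega_J}\,b+Z$ with $Z$ standard normal. Its density with respect to the standard normal law is $e^{-\Omega_J/2}\cosh(\sqrt{\Omega_J}\,z)$, and the variance of $b$ given $z$ is $\cosh^{-2}(\sqrt{\Omega_J}\,z)$. Theorem~\ref{thm:bound} gives
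\[
\sin^2\theta_1(\CRG)\le e^{-\Omega_J/2}\,\Ex\frac1{\cosh(\sqrt{\Omega_J}\,Z)}+o_P(1)\le e^{-\Omega_J/2}+o_P(1).
\]
The error of CRG thus decays exponentially in the signal-to-noise ratio, while that of ARG decays like its reciprocal. CRG is not told that the loadings are binary.

\subsection{The multi-spike case}

An inequality between two matrices need not be strict in every eigenvalue. The next lemma says what equality would entail and supplies a way to exclude it. Part (i) is the known equality case of Weyl's inequality \citep{So1994}. For a real symmetric $m\times m$ matrix $S$ and $v\in\mathbb C^m$, put $\Kr(S,v)=\det[v,Sv,\dots,S^{m-1}v]$.

\begin{lem}\label{lem:matrix}
\begin{enumerate}[label=(\roman*)]
\item If $M_1\preceq M_2$ and $\ell_k(M_1)=\ell_k(M_2)=\lambda$, then $M_1c=M_2c=\lambda c$ for some real $c\ne0$.
\item If $c^\T v=0$ for an eigenvector $c$ of $S$, then $\Kr(S,v)=0$.
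\item If $v\neq0$ and $S_0$ is symmetric, then $\Kr(S_0+M,v)\ne0$ for some $M\succ0$.
\end{enumerate}
\end{lem}

The proof is in the Supporting Information. For fixed $s$, the map $F\mapsto F^\T\Psi F$ takes every positive definite value. By (iii), for each fixed $S_0$ and $v\neq0$, the polynomial $F\mapsto\Kr(S_0+\Omega,v)$ is therefore nonzero. Thus
\begin{equation}\label{eq:generic}
\Kr(S_0+\Omega,v)\ne0\quad\text{for Lebesgue-almost every }F .
\end{equation}

When $Q$ is singular, so is $\Dl$, and the smallest benchmark angle is already zero. We therefore compare strictly with the benchmark only when $Q\succ0$. In that case, call the loadings \emph{elliptical} if $(OQ^{-1/2}\xi,w)$ has the same law for all orthogonal $O$. For $m=1$ this means that $\xi$ is symmetric about zero given $w$. Call the limit model \emph{Gaussian} if $\zeta\sim N(0,I_n)$, $\xi\sim N(0,Q)$, and $\zeta,\xi,w$ are independent.

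\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{a:model}--\ref{a:ref} hold and $n\ge2m+3$. Let $\cT_p$ be any random subspace of $\cL$, for instance $\ARG$ or the oracle $\spn(P_\cL U)$.
\begin{enumerate}[label=(\roman*)]
\item $\theta_k(\CRG)\le\theta_k(\cT_p)+o_P(1)$ for $k=1,\dots,m$.
\item If $H\ne0$, then $\mathbb P\{\theta_k(\CRG)<\theta_k(\PCA)\text{ for all }k\}\to1$. If also $s_1=\dots=s_n$, the same holds with $\ARG$ in place of $\CRG$, for every $n\ge m+2$.
\item Suppose Assumption~\ref{a:rows} holds, $Q\succ0$, and one of the following is true:
\begin{enumerate}[label=(\alph*)]
\item $\Ex\exp\{\delta\norm{(b,w,\zeta)}\}<\infty$ for some $\delta>0$, and the loadings are not elliptical;
\item $\zeta_1,\dots,\zeta_n$ are i.i.d.\ and independent of $(b,w)$, and the limit model is not Gaussian.
\end{enumerate}
Then almost surely $\ell_k(\Delta_J)<\ell_k(\Dl)$ for all $k$. Consequently, whether or not $H=0$,
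\[
\mathbb P\{\theta_k(\CRG)<\theta_k(\cT_p)\text{ for all }k\}\to1 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) We have $\Delta(\cT_p)\succeq\Delta(\cL)\toP\Dl$. Apply Theorem~\ref{thm:bound}.

(ii) Since $\PCA\subset\spn(XC)$, Lemma~\ref{lem:lin} and Theorem~\ref{thm:bound} reduce both claims to the almost sure inequality $\ell_k(\Dl)<\ell_k((I_m+\Omega)^{-1})$. If equality holds, Lemma~\ref{lem:matrix}(i) gives a common eigenvector $c$ with eigenvalue $\lambda>0$. Then $\lambda\Omega c=(1-\lambda)c$. As $\Dl=(I_m+Q\Omega)^{-1}Q$,
\[
Qc=\lambda(I_m+Q\Omega)c=\lambda c+(1-\lambda)Qc ,
\]
so $Hc=0$. For a fixed nonzero $v$ in the range of $H$, Lemma~\ref{lem:matrix}(ii) now gives $\Kr(\Omega,v)=0$. This has probability zero by \eqref{eq:generic}, because $F$ has a density given $s$.

(iii) Fix $s$, and call $F$ \emph{bad} if $\ell_k(\Delta_J)=\ell_k(\Dl)$ for some $k$. It suffices to show that the bad set is Lebesgue-null. The statement about angles then follows from Theorem~\ref{thm:bound}, as in (i).

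Here $\Dl=(Q^{-1}+\Omega)^{-1}$, and
\[
b-P_{\cH_0}b=\xi-\Dl F^\T\Psi(F\xi+\epsilon)=\Dl(Q^{-1}\xi-F^\T\Psi\epsilon).
\]
Indeed, $\cH_0$ is spanned by the coordinates of $w$ and $C(F\xi+\epsilon)$, and the last expression is orthogonal to both because $\Psi DC=C$. If $F$ is bad, Lemma~\ref{lem:matrix}(i) gives an eigenvector $c$ of $Q^{-1}+\Omega$ with $c^\T\Delta_Jc=c^\T\Dl c$. Then $c^\T(b-P_{\cH_0}b)$ is orthogonal to $\cH_J$, and so
\begin{equation}\label{eq:bad}
c^\T R(F,t,u)=0\quad\text{for all }(t,u)\in\cC_J\times\Real^r,
\end{equation}
where
\[
R(F,t,u)=\Ex\big[(Q^{-1}\xi-F^\T\Psi\epsilon)\exp\{\ii(t^\T F\xi+t^\T\epsilon+u^\T w)\}\big].
\]
Let $\Phi(y,t,u)$ be the characteristic function of $(\xi,\epsilon,w)$. Then
\begin{equation}\label{eq:R}
\ii R(F,t,u)=\big(Q^{-1}\nabla_y\Phi-F^\T\Psi\nabla_t\Phi\big)(F^\T t,t,u).
\end{equation}
Let $F_j^\T$ be the rows of $F$, and let $\bar F$ be the mean of the $F_j$ with weights $s_j^{-2}$. Then
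\begin{equation}\label{eq:weighted}
F^\T\Psi\epsilon=\sum_js_j^{-2}(F_j-\bar F)\epsilon_j,\qquad
\Omega=\sum_js_j^{-2}(F_j-\bar F)(F_j-\bar F)^\T .
\end{equation}

\emph{Case (a).} We first show that $R$ does not vanish identically on $\Real^{n\times m}\times\cC_J\times\Real^r$. Suppose it does, and fix $y$, $u$ and a nonzero $t\in\cC_J$. By \eqref{eq:R}, $F^\T\Psi\nabla_t\Phi(y,t,u)$ is the same for all $F$ with $F^\T t=y$. This forces $\Psi\nabla_t\Phi=\alpha t$ for some $\alpha\in\mathbb C$. It follows that
\[
C\nabla_t\Phi=\alpha\,CDt,\qquad \nabla_y\Phi=\alpha\,Qy .
\]
Hence $\Phi(\cdot,\cdot,u)$ has zero tangential derivative on each ellipsoid $y^\T Qy+t^\T Dt=\text{constant}$ in $\Real^m\times\cC_J$. By continuity this includes the points with $t=0$. The ellipsoids are connected, so $\Phi(y,0,u)$ depends on $y$ only through $y^\T Qy$. The loadings are then elliptical, a contradiction.

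Choose $(F^0,t,u)$ with $v=R(F^0,t,u)\ne0$. Change the rows of $F^0$ outside $J$ while keeping their weighted mean fixed. By \eqref{eq:orth} and \eqref{eq:weighted}, $R$ remains equal to $v$. Meanwhile $\Omega$ is a fixed matrix plus the weighted scatter matrix of the changed rows about their mean. There are at least $m+1$ such rows, so this scatter matrix can be any positive definite matrix. By Lemma~\ref{lem:matrix}(iii), the function
\[
F\mapsto\Kr\big(Q^{-1}+\Omega,\,R(F,t,u)\big)
\]
is not identically zero. The exponential moment makes it real-analytic on $\Real^{n\times m}$, so its zero set is null. By \eqref{eq:bad} and Lemma~\ref{lem:matrix}(ii), that set contains every bad $F$.

\emph{Case (b).} Now $\Phi(y,t,u)=\chi(y,u)\prod_j\varphi(s_jt_j)$, where $\chi$ and $\varphi$ are the characteristic functions of $(\xi,w)$ and $\zeta_1$. Near zero, $\psi=\log\varphi$ is twice continuously differentiable, with $\psi'(0)=0$ by \eqref{eq:orth} and $\psi''(0)=-1$. Suppose some bad $F$ is in general position, since otherwise we are done. For small $t\in\cC_J$, equations \eqref{eq:bad}--\eqref{eq:weighted} give
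\[
c^\T Q^{-1}(\nabla_y\log\chi)(F^\T t,0)=\sum_{j\in J}s_j^{-1}c^\T(F_j-\bar F)\,\psi'(s_jt_j).
\]
Since $\dim\cC_J>m$, there is a nonzero $t^0\in\cC_J$ with $F^\T t^0=0$. Differentiating along $t^0$ gives
\[
\sum_{j\in J}\beta_j\psi''(s_jt_j)=0,\qquad\beta_j=t_j^0\,c^\T(F_j-\bar F).
\]
By general position, $t^0$ has at least $m+2$ nonzero entries, while $c^\T(F_j-\bar F)$ vanishes for at most $m$ indices. After relabeling we may assume $\beta_1\ne0$ and $1,2,3\in J$.

Put $q_j(z)=\beta_j\{\psi''(s_jz)-\psi''(0)\}$. Then $q_1(z+z')+q_2(-z)+q_3(-z')=0$ for small $z,z'$. Setting each variable to zero in turn shows that $q_1(z+z')=q_1(z)+q_1(z')$. Being continuous, $q_1$ is linear near zero, so there $\psi(z)=-z^2/2+\beta z^3$ for some $\beta$. Hence $\varphi(z)\varphi(-z)=e^{-z^2}$ near zero. The variable $\zeta_1-\zeta_2$ therefore has the moments of $N(0,2)$, and so has that law. Independent summands of a normal variable are normal (Cram\'er's theorem), so $\zeta_1\sim N(0,1)$.

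It follows that $\nabla_t\Phi=-Dt\,\Phi$. For every $F$, \eqref{eq:R} becomes
\[
\ii R(F,t,u)=e^{-t^\T Dt/2}\,v(F^\T t,u),\qquad v(y,u):=Q^{-1}\nabla_y\chi(y,u)+y\,\chi(y,u).
\]
If $v$ vanished identically, we would have $\chi(y,u)=e^{-y^\T Qy/2}\chi(0,u)$, and the model would be Gaussian. So $v$ takes some value $v_0\ne0$, which does not depend on $F$. For $F$ in general position, $F^\T$ maps $\cC_J$ onto $\Real^m$. If such an $F$ is bad, then $c^\T v_0=0$, whence $\Kr(Q^{-1}+\Omega,v_0)=0$. By \eqref{eq:generic} the bad set is null.
\end{proof}

Condition (a) allows noise that is dependent and heteroscedastic across variables. It covers every normal population in the model of \citet{Yoon2024} for which $Q\succ0$ and the rows $(b_i,w_i)$ converge, with their second moments, to a non-elliptical law with an exponential moment. To see this, let $\Sigma^e=\Cov(e_j)$. Every subsequence has a further subsequence along which the empirical law of $(b_i,w_i,\Sigma^e_{ii})$ converges, say to that of $(b,w,\sigma^2)$. The covariance of $\exp(\ii\sum_jt_jE_{ij})$ and $\exp(\ii\sum_jt_jE_{lj})$ has modulus at most $\norm t^2|\Sigma^e_{il}|$, and $\sum_{i,l}|\Sigma^e_{il}|\le\kappa p^{3/2}$. So the empirical characteristic function concentrates. Assumption~\ref{a:rows} and (a) then hold along that subsequence with $\zeta=\sigma Z/\tau$, where $Z\sim N(0,I_n)$ is independent of $(b,w,\sigma)$. This suffices for the conclusion about angles.

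\subsection{The smallest attainable angles}\label{sec:opt}

CRG uses the held-out observations only linearly. When the variables share one noise law, this restriction can be removed.

\begin{Assumption}\label{a:hom}
The vectors $(\zeta_{ij})_{i\le p}$, $j\le n$, are i.i.d.\ and independent of $(F_p,F,s)$. Every $\zeta_{ij}$ has the same law $\nu$, which has mean zero and variance one and does not depend on $p$. The covariance matrices of $(\zeta_{ij})_{i\le p}$ and of $(e^{\ii z\zeta_{ij}})_{i\le p}$, $z\in\Real$, have norm at most $\kappa$.
\end{Assumption}

Independent coordinates satisfy the covariance bound. So do normal vectors with a correlation matrix $\Sigma$ of bounded norm, since the Hadamard powers of $\Sigma$ have norm at most $\norm\Sigma$.

Let $\hat\phi(\omega)=p^{-1/2}1_p^\T g_\omega$ be the empirical characteristic function of the rows. For $\omega=(t,u)\in\cC\times\Real^r$ define
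\[
\omega'=(\Lambda_J(\hat F)\hat F^\T t,\,u),\qquad k_\omega=\hat\phi(\omega')\,g_\omega,\qquad k'_\omega=\hat\phi(\omega)\,g_{\omega'} .
\]
The frequency $\omega'$ lies in $\cC_J\times\Real^r$ and acts on the loadings almost as $\omega$ does. We shall see that $k_\omega-k'_\omega$ is asymptotically orthogonal to $\spn(U)$. It thus plays the role that the negatively ridged discriminant vectors have in \citet{Yoon2024}. With $\gamma$ the standard Gaussian measure on $\cC\times\Real^r$, put
\[
K^+=K+\int k_\omega k_\omega^*\,d\gamma,\qquad Y^+=Y+\int k_\omega(k'_\omega)^*\tilde U\,d\gamma,\qquad
\PCA^{+}=\spn\{(K^++\eta I_p)^{-1}Y^+\}.
\]
Here the superscript $+$ is only a label. Both integrals are real, by the symmetry $\omega\mapsto-\omega$. Let $\pi$ be the law of $(b,w)$, and let
\[
\Delta_*=\Ex\Cov(b\mid Cx,w).
\]

For the lower bound we use the \emph{independent-rows model}. The pairs $(f_j,s_j)$ are independent and do not depend on $p$, $\mathbb Es_j^2<\infty$, and $F$ has a density given $s$. Independently of them, the $(b_i,w_i)$, $i\ge1$, are i.i.d.\ from $\pi$ and the $\zeta_{ij}$ are i.i.d.\ from $\nu$. We observe the $w_i$ and
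\[
X_{ij}=\mu_i+b_i^\T f_j+s_j\zeta_{ij}.
\]
The target is the column span of the matrix $B$ with rows $b_i^\T$. For almost every sequence $(b_i,w_i)$, this model satisfies Assumptions~\ref{a:model}--\ref{a:hom} once the loadings and references are orthonormalized, with $F_p=F(B^\T B/p)^{1/2}$. An estimator is \emph{location-invariant} if it depends on $X$ only through $XC$, as all those above do.

\begin{thm}\label{thm:opt}
\begin{enumerate}[label=(\roman*)]
\item Suppose Assumptions~\ref{a:model}--\ref{a:hom} hold, $n\ge2m+3$, and the characteristic functions of $\pi$ and $\nu$ vanish on no nonempty open set. Then $\Delta(\PCA^{+})\preceq\Delta_*+o_P(1)$.
\item In the independent-rows model, let $\cT_p$ be any location-invariant $m$-dimensional estimator, which may even use $\pi$, $\nu$, $F$ and $s$. For almost every sequence $(b_i,w_i)$, almost surely,
\[
\liminf_{p\to\infty}\sin^2\theta_k(\cT_p)\ge\ell_k(\Delta_*),\qquad k=1,\dots,m .
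\]
\end{enumerate}
\end{thm}

\begin{proof}
(i) Condition on $(F_p,s)$. For $\alpha\in\mathbb C^p$, the Efron--Stein inequality over the $n$ observations gives
\[
\operatorname{Var}\Big(\sum_i\alpha_i\prod_je^{\ii z_j\zeta_{ij}}\Big)\le n\kappa\norm\alpha^2 .
\]
In particular, the limit law in Assumption~\ref{a:rows} is $\pi\otimes\nu^{\otimes n}$. Also, $\hat\phi(\omega)$ and each coordinate of $U^\T g_\omega$ have modulus at most one and conditional variance at most $n\kappa/p$. Let $\varphi$ be the characteristic function of $\nu$, and put $\varphi_s(t)=\prod_j\varphi(s_jt_j)$. The conditional means of $\hat\phi(\omega)$ and $U^\T g_\omega$ are
\[
\varphi_s(t)\,\frac1p\sum_ie^{\ii(t^\T F_pb_i+u^\T w_i)}\qquad\text{and}\qquad
\varphi_s(t)\,\frac1p\sum_ib_ie^{\ii(t^\T F_pb_i+u^\T w_i)} .
\]
Let $\omega^\circ=(t^\circ,u)$ with $t^\circ=\Lambda_J(F_p)F_p^\T t$. Since $F_p^\T t^\circ=F_p^\T t$, the two sums take the same values at $\omega^\circ$ as at $\omega$. The products of the means therefore cancel in
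\[
\hat\phi(\omega^\circ)\,U^\T g_\omega-\hat\phi(\omega)\,U^\T g_{\omega^\circ},
\]
and this vector has mean square $O(1/p)$, uniformly in $\omega$. By Lemma~\ref{lem:scores} and the Lipschitz bound, $\norm{g_{\omega'}-g_{\omega^\circ}}\le O_P(p^{-1/2})\norm t$, uniformly in $\omega$. Fubini's theorem and Markov's inequality now give
\begin{equation}\label{eq:transfer}
\int\norm{U^\T(k_\omega-k'_\omega)}\,d\gamma=O_P(p^{-1/2}).
\end{equation}

The unit vector $g_{\omega^\circ}$ is independent of $(\zeta_{ij})_{i\le p}$ for $j\notin J$. Hence $\int|e_j^\T g_{\omega^\circ}|\,d\gamma=O_P(1)$. Together with \eqref{eq:Utilde} and the bound on $g_{\omega'}-g_{\omega^\circ}$, this yields
\[
\int\norm{(\tilde U-U)^\T k'_\omega}\,d\gamma=O_P(p^{-1/2}).
\]
Since $\norm{k_\omega}\le1$, this bound, \eqref{eq:transfer} and Theorem~\ref{thm:KU} show that $Y^+=K^+U+O_P(\eta^2)$. So Lemma~\ref{lem:ridge} applies to $(K^+,Y^+)$. The map $\omega\mapsto k_\omega$ has Lipschitz constant $O_P(1)$, so each $k_\omega$ is absorbed.

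Let $\chi_\pi$ be the characteristic function of $\pi$. For fixed $\omega$,
\[
\hat\phi(\omega')\toP\rho(\omega):=\chi_\pi(F^\T t,u)\,\varphi_s(\Lambda_J(F)F^\T t).
\]
Thus $\rho(\omega)g_\omega$ is absorbed. Each factor of $\rho$ is either identically one, or is $\chi_\pi$ or $\varphi$ composed with a surjective linear map. So $\{\rho\neq0\}$ is almost surely open and dense. For a fixed dense sequence $\omega_l=(t_l,u_l)$, the functions $\rho(\omega_l)\exp\{\ii(t_l^\T x+u_l^\T w)\}$ therefore span a dense set of square-integrable functions of $(Cx,w)$. Repeating the proof of Theorem~\ref{thm:bound} with their real and imaginary parts proves (i).

(ii) Condition on $(F,s)$, so that the triples $(b_i,Cx_i,w_i)$ are i.i.d. Let $B_*$ have rows $\Ex(b_i\mid Cx_i,w_i)^\T$. Let $R_L$ be the analogue of $B-B_*$ with $b_i$ replaced by $b_i1\{\norm{b_i}\le L\}$, and let $G$ be an orthonormal basis matrix of $\cT_p$.

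Given all the $(Cx_i,w_i)$, the matrix $G$ is fixed, and the rows of $R_L$ are independent, centered and bounded by $2L$. By Hoeffding's inequality, an entry of $p^{-1/2}G^\T R_L$ exceeds $\delta$ in modulus with probability at most $2\exp\{-p\delta^2/(8L^2)\}$. The Borel--Cantelli lemma gives $p^{-1/2}G^\T R_L\to0$ almost surely. By the strong law,
\[
\lim_{p\to\infty}p^{-1}\norm{B-B_*-R_L}_F^2\le\Ex\big[\norm b^21\{\norm b>L\}\big].
\]
Letting $L\to\infty$, we obtain $p^{-1/2}G^\T(B-B_*)\to0$. Hence, almost surely,
\[
B^\T GG^\T B/p\preceq B_*^\T B_*/p+o(1)=I_m-\Delta_*+o(1).
\]
As $B^\T B/p\to I_m$, this says that $\Delta(\cT_p)\succeq\Delta_*-o(1)$. Fubini's theorem gives the statement for almost every sequence.
\end{proof}

When both parts apply, $\sin^2\theta_k(\PCA^{+})\toP\ell_k(\Delta_*)$ for all $k$, and no location-invariant estimator does better in any one angle. The condition on characteristic functions holds, for example, when $\pi$ and $\nu$ have exponential moments.

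The theorem also settles when ARG is optimal in the independent-rows model with equal scales and $Q\succ0$. If the limit model is Gaussian, then $\Ex(b\mid Cx,w)$ is linear, so $\Delta_*=\Dl$ and ARG attains the bound. Otherwise it misses the bound in all $m$ angles, by Theorem~\ref{thm:main}(iii). In particular, the exception in condition (b) cannot be removed.

\section{A numerical illustration}

The two-spike normal experiment of \citet{Yoon2024} provides a check on Lemma~\ref{lem:lin}. In their design
\[
Q^{-1}=\begin{pmatrix}6&2\\2&2\end{pmatrix},\qquad \mathbb E\Omega=\frac{39}{40}\begin{pmatrix}2&0\\0&1\end{pmatrix}.
\]
Evaluating $\Dl=(Q^{-1}+\Omega)^{-1}$ at the mean of $\Omega$ gives angles of $0.347$ and $0.726$ radians. Their simulated means for ARG at $p=2000$ are $0.349$ and $0.736$.

The loadings in that design take finitely many values, so condition (b) of Theorem~\ref{thm:main} holds and CRG strictly reduces both angles in the limit. The first PC direction is in fact a constant vector. Since $\cH_J$ contains the constants, the first angle of CRG tends to zero. Both conclusions also hold for their multivariate $t$ version of the experiment, which their theory does not cover.

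\section{Discussion}

The gain of CRG comes from using the coordinate system, which ARG ignores. It requires $n\ge2m+3$. For $m+2\le n\le2m+2$, our improvement is limited to Lemma~\ref{lem:lin} and the statement about ARG in Theorem~\ref{thm:main}(ii). The distribution-free guarantee is proved for $\CRG$, whereas $\PCA^{+}$ is analyzed only under Assumption~\ref{a:hom}. All results are first-order limits, and we report no new simulations. The ridge parameter, the kernel bandwidth and the split $J$ were chosen to keep the proofs simple, and their tuning at finite $p$ remains to be studied.

\section*{Supporting Information}

\subsection*{Appendix S1: Proof of Lemma~\ref{lem:matrix}}

\begin{proof}
(i) Take orthonormal eigenbases of $M_1$ and $M_2$, ordered by increasing eigenvalue. The span of the last $m-k+1$ vectors for $M_1$ and the span of the first $k$ vectors for $M_2$ share a unit vector $c$. Then
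\[
\lambda\le c^\T M_1c\le c^\T M_2c\le\lambda .
\]
Equality in the first and last steps means that $c$ lies in the $\lambda$-eigenspace of each matrix.

(ii) The vector $c^\T$ annihilates every column $S^jv$.

(iii) Choose a real orthonormal basis $c_1,\dots,c_m$ with $c_k^\T v\ne0$ for all $k$. Almost every orthonormal basis has this property. Let $S=\sum_k\lambda_kc_kc_k^\T$, with distinct $\lambda_k>\norm{S_0}$. Then $M=S-S_0$ is positive definite, and the Vandermonde formula gives
\[
\Kr(S,v)=\pm\prod_k(c_k^\T v)\prod_{k<l}(\lambda_l-\lambda_k)\ne0 .\qedhere
\]
\end{proof}

\end{document}
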